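# The Worst-Case Quality of Upper Bounds for Quadratic 0–1 Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boros, Crama and Hammer bound the maximum of a quadratic pseudo-Boolean function $f$ of $n$ variables by means of all valid inequalities involving at most $k$ variables. We determine the worst-case quality of this bound when it is combined with the semidefinite constraint. The coefficients of $f$ may have any sign, and both the bound and the maximum are measured from the average value of $f$. Their largest ratio is then $\Theta(\min\{\log n,\,n/k\})$, for all $2\le k\le n$.

Thus all the inequalities on $n/\log n$ variables together improve the worst case of the semidefinite bound by at most a constant factor. For level $k$ of Lasserre's hierarchy, we show that the largest ratio is $\Theta(\log(2n/k))$.

## 1 Introduction

Let $f$ be a *quadratic pseudo-Boolean function*, that is, a real polynomial of degree at most two in $n$ variables taking the values 0 and 1. Let $\bar f$ be its average over $\{0,1\}^n$. The quality of an upper bound $U$ on $\max f$ is commonly measured by
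$$\frac{U-\bar f}{\max f-\bar f},$$
which does not change when a constant is added to $f$. The *worst ratio* of a bound is the supremum of this quantity over all nonconstant $f$, with coefficients of arbitrary sign.

Boros, Crama and Hammer [7] introduced bounds $C_2\ge C_3\ge\dots\ge C_n=\max f$. They proved that $C_k$ is the optimum of the linear program formed by all inequalities that are valid for the Boolean quadric polytope and involve at most $k$ of the original variables. They also asked how far it pays to follow this sequence. The worst ratio of $C_k$ is $\Theta(n/k)$, as it is for the Sherali–Adams relaxations [12, Observation 1.5]. The worst ratio of the standard semidefinite bound is $O(\log n)$ [8, 17, 18], and this order is attained [2, 13].

Let $B_k$ be the bound obtained by imposing both kinds of constraints. Up to a shift of one in the level, these bounds form the *exact subgraph hierarchy* of [1], which is studied computationally in [10]. Scaling the examples of [2] shows that the worst ratio of $B_k$ is $\Omega(\log n/\log k)$. This is only a constant once $k$ is a power of $n$. For the maximum cut problem, with its usual normalization, gaps for such relaxations are constructed in [4, 14, 19] at levels $k=n^{o(1)}$. Constant gaps at linear levels follow from [20, 21].

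Our main result is that the worst ratio of $B_k$ is
$$\Theta\big(\min\{\log n,\ n/k\}\big)\qquad\text{for all }2\le k\le n.$$
In the worst case, then, the two kinds of constraints together do no better than the better of them alone, up to a constant factor. For each large $n$, one function attains this order for all $k$. If $K\ge2$ is a fixed integer and $k=\lceil n/K\rceil$, the upper limit of the worst ratio is exactly $K$.

We also prove that level $k$ of Lasserre's hierarchy [16] has worst ratio $\Theta(\log(2n/k))$. For $k$ near $n/\log n$, the two worst ratios are therefore $\Theta(\log n)$ and $\Theta(\log\log n)$. We know of no earlier determination of either ratio over the whole range of $k$.

Section 2 gives the upper estimate for $B_k$, which follows from known arguments. The matching example is built in Sections 3–5. Section 6 treats Lasserre's bound, and Section 7 returns to the question of [7]. All implied constants are absolute.

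## 2 Rounding

Put $s_0=1$ and $s_i=1-2x_i$, and call $s_1,\dots,s_n$ the *spins*. Then $f=\bar f+\sum_{0\le i<j\le n}a_{ij}s_is_j$. The linearization of $f$ is
$$\mathbf L_f(X)=\bar f+\sum_{0\le i<j\le n}a_{ij}X_{ij},$$
where $X$ is a symmetric matrix with unit diagonal. In these coordinates the Boolean quadric polytope $\mathbf{QP}$ is the convex hull of the matrices $ss^T$.

For a symmetric matrix $Y$, let $\kappa(Y)$ be the least $t\ge0$ for which some random vector $z$ satisfies
$$|z_i|\le\sqrt t\quad\text{for all }i,\qquad \mathbf E\,z_iz_j=Y_{ij}\quad\text{for all }i\ne j .$$
The diagonal of $Y$ plays no role. The function $\kappa$ is positively homogeneous, and mixing distributions shows that it is subadditive. Independent unbiased rounding of numbers in $[-1,1]$ to $\pm1$ preserves the moments above. Hence $X\in\mathbf{QP}$ if and only if $\kappa(X)\le1$.

The polytope $\mathbf{SL}^{[k]}$ of [7] consists of those $X$ whose principal submatrices on $\{0\}\cup S$ have $\kappa\le1$ for all $S\subseteq\{1,\dots,n\}$ with $|S|\le k$. By [7, Theorem 4.2], $C_k$ is the maximum of $\mathbf L_f$ over $\mathbf{SL}^{[k]}$. We define
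$$B_k\stackrel{\rm def}{=}\max\{\mathbf L_f(X)\mid X\in\mathbf{SL}^{[k]},\ X\succeq0\},$$
and denote its worst ratio by $\gamma(n,k)$.

By the separation theorem, $\mathbf L_f(X)-\bar f\le t(\max f-\bar f)$ holds for all $f$ exactly when $I+(X-I)/t\in\mathbf{QP}$. Therefore
$$\gamma(n,k)=\max\{\kappa(X)\mid X\in\mathbf{SL}^{[k]},\ X\succeq0\}. \tag{2.1}$$

We write $\|\cdot\|$ for the Euclidean norm and for the operator norm. The entrywise product satisfies $\|Y\circ Z\|\le\|Y\|\,\|Z\|$. If $Z\succeq0$ has unit diagonal, it also satisfies $\|Y\circ Z\|\le\|Y\|$.

The first part of the next lemma uses a device of Krivine [15]. The second refines the truncation argument of [8, 17].

**Lemma 2.1** *(a) If $W\succeq0$, then $\kappa(-W)\le2\|W\|$.*

*(b) Let $Y\succeq0$ have diagonal entries at most $\delta$, and let $\|Y\|\le\tau\delta$ with $\tau\ge1$. Then $\kappa(Y)=O(\delta\log 2\tau)$. In particular, one may take for $\tau$ the order of $Y$.*

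**Proof.** (a) Assume $W\neq 0$, and let $Z=(\operatorname{diag}W-W)/(2\|W\|)$. Both $W$ and $\operatorname{diag}W$ lie between $0$ and $\|W\|I$, so $\|Z\|\le1/2$. By the power series of the sine, the matrix $Z'$ with entries $\sin(\pi Z_{ij}/2)$ has norm at most $\sinh(\pi/4)<1$. Thus $I+Z'$ is the covariance matrix of a centered Gaussian vector. The signs of its coordinates have correlations $\frac2\pi\arcsin Z'_{ij}=Z_{ij}$.

(b) Scale so that $\delta=1$, and raise the diagonal entries to 1. Now $\|Y\|\le2\tau$. Let $\zeta$ be a centered Gaussian vector with covariance $Y$. Let $z_i$ be the point of $[-t,t]$ nearest to $\zeta_i$, where $t^2=2\ln4\tau$. The expansion of this truncation in orthonormal Hermite polynomials gives
$$\mathbf E\,zz^T=b_1^2\,Y+W,\qquad W=\sum_{j\ge3}b_j^2\,Y^{\circ j}\succeq0 .$$
Here $b_1=\Pr(|\zeta_i|\le t)\ge1/2$, and
$$\sum_{j\ge3}b_j^2\le\mathbf E(z_i-\zeta_i)^2\le e^{-t^2/2}=\frac1{4\tau}.$$
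So $\|W\|\le1/2$, and part (a) gives $\kappa(Y)\le4(t^2+1)$. □

**Theorem 2.2** *$\gamma(n,k)=O(\min\{\log n,\,n/k\})$ for $2\le k\le n$.*

**Proof.** The logarithmic estimate follows from (2.1) and Lemma 2.1(b).

For the other, let $X\in\mathbf{SL}^{[k]}$. Split $\{0,\dots,n\}$ at random into blocks of size $k$ and at most one smaller block. Realize $X$ independently on each block, and multiply each block by its own random sign. This realizes $pX$, where $p$ is the probability that two given indices share a block. The full blocks cover at least half of the indices, so $p\ge(k-1)/(2n)$. Hence
$$\kappa(X)\le1/p\le4n/k. \tag{2.2}$$
□

## 3 Penalization

For a real function $g$ on $\mathbb F_2^d$, write $\chi_c(a)=(-1)^{c\cdot a}$ and $\hat g(c)=\mathbf E\,g\chi_c$, the average being over $\mathbb F_2^d$. Thus $\|\hat g\|^2=\mathbf Eg^2$.

Let $R=2^t$ and let $A$ be a nonempty finite set. A *probe* $\pi$ assigns to each $\omega\in\mathbb F_2^t$ a point $a(\omega)\in A$ and a sign $\epsilon(\omega)$. For $g:A\to\mathbf R$, put
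$$g_\pi(\omega)=\epsilon(\omega)\,g(a(\omega)),\qquad \|g\|_\pi=\sum_{\xi\in\mathbb F_2^t}|\widehat{g_\pi}(\xi)|.$$
This is a seminorm, and $\|g\|_\pi\le\sqrt R\,\|g\|_\infty$.

We now build a quadratic penalty that keeps $\|g\|_\pi$ small for a typical probe. The method, which uses one variable per sign vector and many copies of each variable, is adapted from [3].

Given a probability distribution on probes, draw $\pi_1,\dots,\pi_J$ independently from it, where $J=R^2|A|$. For each $j$ and each $\sigma\in\{\pm1\}^R$, define the linear form
$$\ell_{j\sigma}(g)=\sum_\xi\sigma_\xi\,\widehat{g_{\pi_j}}(\xi).$$
If $g_{\pi_j}$ is a character or the negative of one, then $\ell_{j\sigma}(g)=\pm1$.

Introduce a group of $4^R$ spins for each $a\in A$, and let $g(a)$ denote their mean. Introduce another group of $4^R$ spins for each pair $(j,\sigma)$, with mean $w_{j\sigma}$. We call all these the *grouped spins*, and set
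$$P\stackrel{\rm def}{=}\frac1J\sum_{j=1}^J\sum_\sigma\big(w_{j\sigma}-\ell_{j\sigma}(g)\big)^2. \tag{3.1}$$

**Lemma 3.1** *Let $R$ be sufficiently large. There are at most $9^R|A|$ grouped spins, and $\bar P\le1/R$. With probability at least $3/4$ over the choice of the probes, every assignment of the spins with $P\le1$ satisfies $\mathbf E_\pi\|g\|_\pi\le3$.*

**Proof.** The number of spins is $4^R|A|(1+R^22^R)$. For uniformly random spins, the group means are independent and have variance $4^{-R}$. The coefficient vector of $\ell_{j\sigma}$ has $\ell_1$-norm at most $\sqrt R$. Hence $\bar P\le2^R(1+R)4^{-R}\le1/R$.

Take a net of radius $1/(4\sqrt R)$ for $[-1,1]^A$ in the maximum norm, with at most $(5\sqrt R)^{|A|}$ points. At a given point $g$, Hoeffding's inequality shows that $\frac1J\sum_j\|g\|_{\pi_j}<\mathbf E_\pi\|g\|_\pi-\frac12$ has probability at most $e^{-R|A|/2}$. So, with probability at least $3/4$,
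$$\mathbf E_\pi\|g\|_\pi\le1+\frac1J\sum_j\|g\|_{\pi_j}\qquad\text{for all }g\in[-1,1]^A .$$
Finally, $\|g\|_{\pi_j}=\max_\sigma\ell_{j\sigma}(g)$ and $w_{j\sigma}\le1$. Therefore $P\ge\frac1J\sum_j(\|g\|_{\pi_j}-1)_+^2$, and $P\le1$ implies $\frac1J\sum_j\|g\|_{\pi_j}\le2$. □

## 4 A function with a small maximum

In this section and the next, we show that Theorem 2.2 is best possible.

**Theorem 4.1** *For every sufficiently large $n$ there is a nonconstant quadratic pseudo-Boolean function $f$ of $n$ variables such that, for all $2\le k\le n$,*
$$\frac{B_k-\bar f}{\max f-\bar f}=\Omega\big(\min\{\log n,\,n/k\}\big).$$
*Consequently $\gamma(n,k)=\Theta(\min\{\log n,\,n/k\})$ for all $2\le k\le n$.*

The function will reward $\mathbf Eg^2$ and charge two penalties. The first is $P$, which asks that the Fourier transform of $g$ be concentrated. The second asks that it be flat. Here we show that the two demands are incompatible. In Section 5 we show that inequalities on few spins cannot detect this.

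Let $N$ be a large power of 4, and let $R=2^t$ be the largest power of 2 with $16^R\le N$. Thus $R=\Theta(\log N)$. Let $\Gamma$ be the binary vector space with $N$ elements, written as pairs $(a',a'')$ of vectors of equal length. Put
$$Q(a',a'')=a'\cdot a'',\qquad \beta=(-1)^Q,\qquad A=\{a\in\Gamma\mid Q(a)=0\}.$$
Direct summation gives $\hat\beta(0)=N^{-1/2}$, so that $|A|\ge N/2$, and
$$|\hat\beta(c)|=N^{-1/2}\qquad\text{for all }c\in\Gamma. \tag{4.1}$$

Functions on $A$ are extended by zero to $\Gamma$, and their averages are taken over $\Gamma$. A random probe will be a uniformly random affine map $a:\mathbb F_2^t\to\Gamma$ with image in $A$, all signs being $+1$.

We need two facts about these probes.

**Lemma 4.2** *Let $V\subseteq\mathbb F_2^t$ be an affine subspace of dimension $r\le2$. For $\omega\in V$, let $\phi_\omega:\Gamma\to[-1,1]$ vanish outside $A$, and put $\Phi(a)=\prod_{\omega\in V}\phi_\omega(a(\omega))$. Then*
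$$\mathbf E_\pi\Phi=2^{|V|}\,\mathbf E_a\Phi+O(N^{-1/3}),$$
*where $\mathbf E_a$ is the average over all affine maps into $\Gamma$.*

**Proof.** Both distributions are invariant under affine changes of coordinates in $\mathbb F_2^t$. So we may assume that $V$ is spanned by the first $r$ unit vectors. Write $a(\omega)=v_0+\sum_i\omega_iv_i$, and let $[v,v']=Q(v+v')+Q(v)+Q(v')$. This is a nondegenerate bilinear form, and
$$Q(a(\omega))=Q(v_0)+\sum_i\omega_i\big(Q(v_i)+[v_0,v_i]\big)+\sum_{i<j}\omega_i\omega_j[v_i,v_j].$$
The image of $a$ lies in $A$ exactly when all $d=1+t+\binom t2$ coefficients vanish.

Call a coefficient *late* if it involves some $v_i$ with $i>r$. There are $d-|V|$ late coefficients, and the others vanish whenever $\Phi\ne0$. The indicator that all late coefficients vanish is the average of $(-1)^e$ over all sums $e$ of distinct late coefficients.

Let $e$ be a nonempty such sum, and choose $i>r$ such that $v_i$ occurs in it. Average over $v_i$, on which $\Phi$ does not depend. If $e$ contains $Q(v_i)$, the average of $(-1)^e$ is $\pm N^{-1/2}$, by (4.1). Otherwise it is zero unless a certain nonempty sum of other vectors $v_j$ vanishes, which has probability $1/N$. In both cases $|\mathbf E_a\Phi\,(-1)^e|\le N^{-1/2}$. Hence
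$$\mathbf E_a\big[\Phi\cdot1_{\{\operatorname{im}a\subseteq A\}}\big]=2^{|V|-d}\,\mathbf E_a\Phi+O(N^{-1/2}).$$
The case $r=0$, $\phi_0=1_A$ gives $\Pr(\operatorname{im}a\subseteq A)=2^{-d}+O(N^{-1/2})$. Since $2^d=N^{o(1)}$, the lemma follows by division. □

The second fact rests on a fourth-moment computation of the kind used in linearity testing [6].

**Lemma 4.3** *Let $g:A\to[-1,1]$ have $\rho=\mathbf Eg^2\ge1/R$. Suppose that some $h\in\mathbf R^\Gamma$ satisfies $\|h\|_\infty\le1/(2R)$ and $\|h-\hat g\|^2\le\rho/64$. Then $\mathbf E_\pi\|g\|_\pi=\Omega(\sqrt{R\rho})$.*

**Proof.** Put $\theta=\sqrt{\rho/R}\ge1/R$, and let $p=\sum\hat g(c)\chi_c$, the sum being over those $c$ with $|\hat g(c)|>\theta$. For such $c$ we have $|\hat g(c)|\le2|h(c)-\hat g(c)|$. Therefore
$$\mathbf Ep^2\le\frac\rho{16},\qquad \|p\|_\infty\le\|\hat p\|_1\le\frac{\rho}{16\,\theta}=\frac{\sqrt{R\rho}}{16}.$$
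The function $u=g-(1+\beta)p$ vanishes outside $A$, and $\mathbf E(g-u)^2\le\rho/4$. Using (4.1) for the last inequality, we get
$$\mathbf E\,gu\ge\rho/2,\qquad \mathbf Eu^2\le3\rho,\qquad \|u\|_\infty\le2\sqrt{R\rho},\qquad \|\hat u\|_\infty\le2\theta .$$

The sum $\sum_\xi\widehat{u_\pi}(\xi)^4$ is the average of $\prod_{i=1}^4u(a(\omega_i))$ over all quadruples with $\omega_1+\dots+\omega_4=0$. A fraction $R^{-2}$ of them are constant, and a fraction at most $3/R$ consist of two different pairs. Each of the others forms an affine plane. Applying Lemma 4.2 to the three kinds, we obtain
$$\mathbf E_\pi\sum_\xi\widehat{u_\pi}(\xi)^4\le\frac{2\,\mathbf Eu^4}{R^2}+\frac{12(\mathbf Eu^2)^2}{R}+16\sum_c\hat u(c)^4+O(R^2N^{-1/3})=O(\rho^2/R).$$
The error term is negligible because $\rho\ge1/R$ and $N\ge16^R$.

Parseval's identity and the case $r=0$ of Lemma 4.2 give, in the same way,
$$\mathbf E_\pi\sum_\xi\widehat{g_\pi}(\xi)\,\widehat{u_\pi}(\xi)\ge\rho/2,\qquad \mathbf E_\pi\sum_\xi\widehat{g_\pi}(\xi)^2\le3\rho .$$
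Apply Hölder's inequality with exponents $2,4,4$ to the product $|\widehat{g_\pi}|^{1/2}\cdot|\widehat{g_\pi}|^{1/2}\cdot|\widehat{u_\pi}|$. It yields
$$\rho/2\le\big(\mathbf E_\pi\|g\|_\pi\big)^{1/2}\,(3\rho)^{1/4}\,O(\rho^2/R)^{1/4},$$
which is the assertion. □

The vector $h$ will be supplied by further spins. Put
$$D=R^3,\qquad q=N/D,\qquad m=N/(4R).$$
Choose subsets $\Theta_0,\Theta_1$ of the field $\mathbb F_q$ with $|\Theta_0|=D$ and $|\Theta_1|=q/(4R)$. Identify $\Gamma$, as a set, with $\Theta_0\times\mathbb F_q$. Let $H$ be a Hadamard matrix of order $D$ with columns indexed by $\Theta_0$.

Let $U=\mathbb F_q\times\Theta_1\times\{1,\dots,D\}$. Define a $U\times\Gamma$ matrix $T$ by
$$T_{(y_0,y_1,e),\,(i,y)}=\begin{cases}H_{ei}&\text{if }y=y_0+y_1i,\\ 0&\text{otherwise.}\end{cases}$$
Each row has $D$ nonzero entries and each column has $m$. Two points lie on at most one line, so the supports of two columns share at most $D$ rows. The orthogonality of the columns of $H$ then gives $T^TT=mI$. Also
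$$|U|=qm=\frac{N^2}{4R^4}.$$

Fix a penalty $P$ with all the properties in Lemma 3.1. Add one spin for each element of $U$, let $s_U$ be the vector of these spins, and define
$$h=\frac{T^Ts_U}{2Rm},\qquad f\stackrel{\rm def}{=}\mathbf Eg^2-P-64\,\|h-\hat g\|^2 . \tag{4.2}$$
This is a homogeneous quadratic form in the spins.

**Lemma 4.4** *$\max f-\bar f=O(1/R)$.*

**Proof.** For uniformly random spins, $h$ and $\hat g$ are independent and centered. The mean of $\|h\|^2$ is $Nm/(2Rm)^2=1/R$, and that of $\|\hat g\|^2$ is at most $4^{-R}$. Together with $\bar P\le1/R$, this gives $\bar f\ge-129/R$.

Now take an assignment with $f>1/R$, and let $\rho=\mathbf Eg^2$. Then $\rho>1/R$, $P\le1$ and $\|h-\hat g\|^2\le\rho/64$. We always have $\|h\|_\infty\le1/(2R)$. Lemmas 3.1 and 4.3 give $\sqrt{R\rho}=O(1)$, so $f\le\rho=O(1/R)$. □

## 5 Localization

We next describe a fractional solution for the function (4.2). For $c\in\Gamma$, let $g_c=1_A\chi_c$. Define a real vector $z(c)$, with one coordinate for each spin, as follows:

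- on the group of $a\in A$, it equals $g_c(a)$;
- on the group of $(j,\sigma)$, it equals $\ell_{j\sigma}(g_c)$;
- on $U$, it equals $2R\,T\widehat{g_c}$.

Every probe turns $g_c$ into a character or its negative, so $z(c)$ is $\pm1$ on all grouped spins. Both penalties vanish at $z(c)$. Hence the form (4.2) takes the value $|A|/N\ge1/2$ there. Let
$$Y\stackrel{\rm def}{=}\mathbf E_c\,z(c)z(c)^T,$$
where $c$ is uniform in $\Gamma$.

Let $e_c$ be the unit vector of $c$, and put $\eta_c=e_c-\widehat{g_c}$. Multiplication by $1_A$ acts on Fourier transforms as an orthogonal projection $\Pi_A$. We have $\widehat{g_c}=\Pi_Ae_c$ and $\eta_c=(I-\Pi_A)e_c$. Therefore
$$\mathbf E_c\,\widehat{g_c}\,\widehat{g_c}^{\,T}\preceq\frac IN,\qquad \mathbf E_c\,\eta_c\eta_c^T\preceq\frac IN,\qquad \mathbf E_c\,\widehat{g_c}\,\eta_c^T=0. \tag{5.1}$$
In particular, $Y_{uu}\le4R^2D/N\le1$ for $u\in U$.

Since $\widehat{g_c}-\eta_c=\widehat{\beta\chi_c}$, equation (4.1) also gives
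$$\|\widehat{g_c}-\eta_c\|_\infty=N^{-1/2},\qquad |\eta_c(b)|\le N^{-1/2}\quad\text{for }b\ne c. \tag{5.2}$$

The vector $z(c)$ leaves the cube because $\widehat{g_c}$ has one large entry. Subtracting $\eta_c$ removes that entry, at the cost of an added covariance. On a small part of $U$, this covariance can be cancelled.

**Lemma 5.1** *Let $\tau\ge1$ and $S\subseteq U$, with $|S|\le\tau|U|/R$. Let $Y'$ be the principal submatrix of $Y$ on $S$ and all the grouped spins. Then $\kappa(Y')=O(\tau)$.*

**Proof.** Let $T_S$ consist of the rows of $T$ in $S$, and put $\mu=\tau m/R$. Then $|S|\le q\mu$, and so
$$\frac{|S|}{\mu^2}\le\frac q\mu\le\frac{qR}{m}=\frac4R. \tag{5.3}$$

We first set aside the columns that $S$ meets too often. Let $d_b$ be the number of nonzero entries in column $b$ of $T_S$. For $(y_0,y_1)\in\mathbb F_q^2$, let $\varphi(y_0,y_1)\le D$ count the indices $e$ with $(y_0,y_1,e)\in S$. If $(y_0,y_1)$ is uniform in $\mathbb F_q^2$, then
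$$d_{(i,y)}=q\,\mathbf E[\varphi\mid y_0+y_1i=y],\qquad \mathbf E\varphi=|S|/q^2 .$$
The variables $y_0+y_1i$, for $i\in\Theta_0$, are pairwise independent. So Bessel's inequality gives
$$\sum_{b\in\Gamma}\big(d_b-|S|/q\big)^2\le q^3\,\mathbf E\varphi^2\le qD|S|=N|S| .$$
By (5.3), the set $Z=\{b\mid d_b>2\mu\}$ has at most $4N/R$ elements. Let $T'$ be $T_S$ with the columns in $Z$ replaced by zero.

We next set aside a few directions. The diagonal entries of $T'^TT'$ are at most $2\mu$. Its other entries have absolute value at most $D$, and their absolute values sum to at most $|S|D^2$. So their squares sum to at most $|S|D^3$. By Weyl's inequality and (5.3), at most $|S|D^3/\mu^2\le D^3$ eigenvalues of $T'^TT'$ exceed $3\mu$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding eigenvectors. Then
$$\operatorname{rank}\Pi\le D^3,\qquad \|T'(I-\Pi)\|^2\le3\mu .$$

Restrict $z(c)$ to the indices of $Y'$. Let $\nu(c)$ equal $2R\,T'(I-\Pi)\eta_c$ on $S$ and zero on the grouped spins, and put $z'(c)=z(c)-\nu(c)$. The vector $z(c)$ is a fixed linear function of $\widehat{g_c}$. So the cross terms vanish by (5.1), and
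$$\mathbf E_c\,z'z'^T=Y'+W,\qquad W=\mathbf E_c\,\nu\nu^T\succeq0,\qquad \|W\|\le\frac{12R^2\mu}{N}=3\tau. \tag{5.4}$$

Call $c$ *good* if $c\notin Z$ and $\|\Pi\eta_c\|^2\le RD^3/N$. By (5.1), $\mathbf E_c\|\Pi\eta_c\|^2\le D^3/N$. Markov's inequality shows that all but a fraction $5/R$ of the $c$ are good.

On $S$ we have
$$\frac{z'(c)}{2R}=T_S(\widehat{g_c}-\eta_c)+(T_S-T')\eta_c+T'\Pi\eta_c .$$
For good $c$, the entries of the first two terms are at most $D/\sqrt N$ in absolute value, by (5.2). Those of the third are at most $\sqrt D\,\|\Pi\eta_c\|\le D^2\sqrt{R/N}$. As $N\ge16^R$, it follows that $\|z'(c)\|_\infty\le1$.

Split the average in (5.4) as $Y_1+Y_2$, where $Y_1$ is the contribution of the good $c$. Then $\kappa(Y_1)\le1$.

The matrix $Y_2$ is positive semidefinite. Its diagonal entries are at most $5/R$ on the grouped spins. On $S$ they are at most $Y_{uu}+W_{uu}\le8R^2D/N\le5/R$. The logarithm of its order is $O(R)$, so Lemma 2.1(b) gives $\kappa(Y_2)=O(1)$. Finally, by Lemma 2.1(a),
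$$\kappa(Y')\le\kappa(Y_1)+\kappa(Y_2)+\kappa(-W)\le O(1)+6\tau .$$
□

**Proof of Theorem 4.1.** For large $N$, the number of grouped spins is at most $9^RN\le N^{1.8}\le|U|$. Given $n$, take the largest power $N$ of 4 for which $2|U|\le n$. Replacing $N$ by $4N$ multiplies $|U|$ by at most 16. Hence $n\le32|U|$ and $R=\Theta(\log n)$. Let $f$ be the function (4.2), padded with unused variables, and pad $Y$ with zeros.

Given $k$, apply Lemma 5.1 with $\tau=\max\{1,32kR/n\}$. It provides a number $\kappa_0$, with $1\le\kappa_0=O(\tau)$, such that every principal submatrix of $Y$ of order at most $k$ has $\kappa\le\kappa_0$.

Let $X$ have unit diagonal, $X_{0i}=0$, and $X_{ij}=Y_{ij}/\kappa_0$ for distinct $i,j\ge1$. Then $X\in\mathbf{SL}^{[k]}$. Moreover $X\succeq0$, since $Y\succeq0$ and $Y_{ii}\le1$.

Let $F$ be the symmetric matrix of the form (4.2), so that $\sum_{i,j}F_{ij}Y_{ij}\ge1/2$. The two penalties are positive semidefinite forms, and the form $\mathbf Eg^2$ has trace at most $4^{-R}$. Hence $\sum_iF_{ii}Y_{ii}\le4^{-R}$, and
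$$B_k-\bar f\ \ge\ \frac1{\kappa_0}\sum_{i\ne j}F_{ij}Y_{ij}\ \ge\ \frac1{4\kappa_0}.$$
In particular $f$ is not constant. By Lemma 4.4 the ratio is $\Omega(R/\tau)=\Omega(\min\{\log n,n/k\})$.

The last assertion follows from Theorem 2.2 and, for small $n$, from $\gamma(n,k)\ge1$. □

## 6 Conditioning

A *pseudo-expectation of level $k$* is a linear functional $\tilde{\mathbf E}$ on the functions of degree at most $2k$ of the spins, with $\tilde{\mathbf E}1=1$ and $\tilde{\mathbf E}p^2\ge0$ whenever $\deg p\le k$. Lasserre's bound $\Lambda_k$ is the maximum of $\tilde{\mathbf E}f$ over these functionals [16]. A nonnegative function of $k$ spins is the square of a function of the same spins, so $\Lambda_k\le B_k$.

**Theorem 6.1** *The worst ratio of $\Lambda_k$ is $\Theta(\log(2n/k))$ for $2\le k\le n$.*

For the upper estimate, we combine Lemma 2.1 with conditioning, as in [5]. Related bounds on the norm of a conditional covariance appear in [9]. For the lower estimate, we combine Lemma 3.1 with the pseudo-expectations that Grigoriev [11], Schoenebeck [20] and Tulsiani [21] constructed for linear equations. We include that construction because our constraints have growing size.

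**Proof of the upper estimate.** Let $X=\tilde{\mathbf E}\,ss^T$. As in (2.1), it suffices to bound $\kappa(X)$.

Fix a set $S$ of $r=k-1$ spins. For an assignment $\alpha$ to $S$, with indicator $1_\alpha$, the matrix $\tilde{\mathbf E}[1_\alpha ss^T]$ is positive semidefinite. All its diagonal entries equal $p_\alpha=\tilde{\mathbf E}1_\alpha$. We discard the $\alpha$ with $p_\alpha=0$, for which this matrix is zero. For the others, the vector $z_\alpha=\tilde{\mathbf E}[1_\alpha s]/p_\alpha$ has entries in $[-1,1]$, and
$$X=\sum_\alpha p_\alpha z_\alpha z_\alpha^T+V_S,\qquad V_S=\sum_\alpha\tilde{\mathbf E}\big[1_\alpha(s-z_\alpha)(s-z_\alpha)^T\big]\succeq0 .$$

Replacing $z_\alpha$ by another vector $z'_\alpha$ in the formula for $V_S$ adds the positive semidefinite matrix $p_\alpha(z_\alpha-z'_\alpha)(z_\alpha-z'_\alpha)^T$. Take $z'_\alpha$ equal to 1 at the index 0, to $(n/r)\alpha$ on $S$, and to zero elsewhere. Averaging over a uniformly random $S$ gives
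$$\mathbf E_SV_S\preceq X\circ\Sigma ,$$
where $\Sigma$ is the covariance matrix of the vector $(n/r)1_S$. Its norm is $\frac{n(n-r)}{r(n-1)}\le2n/k$.

So $\mathbf E_SV_S$ has diagonal entries at most 1 and norm at most $2n/k$. Lemma 2.1(b) gives $\kappa(X)\le1+O(\log(2n/k))$. □

**Proof of the lower estimate.** We may assume that $n/k$ exceeds a large constant. Let $R$ be the largest power of 2 with $16^R\le n/k$. Let $A$ now be any set of $N=\lfloor n/9^R\rfloor$ elements, and take averages over $A$. With $d=2k+R$, we have $2d\le N/(2^{10}R^{10})$.

Draw the points and signs of a probe independently and uniformly. Form the penalty (3.1), and put $f=\mathbf Eg^2-P$. This uses at most $n$ spins.

Suppose that $g\in[-1,1]^A$ has $\rho=\mathbf Eg^2\ge1/R$. Each $\widehat{g_\pi}(\xi)$ is an average of $R$ independent symmetric variables. Its second moment is $\rho/R$, and its fourth moment is at most $3\rho^2/R^2+\rho/R^3\le4\rho^2/R^2$. Hölder's inequality gives $\mathbf E_\pi\|g\|_\pi\ge\frac12\sqrt{R\rho}$. So, by Lemma 3.1, with probability at least $3/4$,
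$$-1/R\le\bar f\le\max f\le36/R. \tag{6.1}$$

List the $Rr$ points of $r\le2d$ given probes in order. Each repeats an earlier one with conditional probability at most $Rr/N$. The probability that some $r$ probes contain at least $j=\lceil3r/2\rceil$ repetitions is therefore at most
$$\binom{R^2N}{r}\binom{Rr}{j}\Big(\frac{Rr}N\Big)^j\le\Big(\frac{eR^2N}r\Big)^r\Big(\frac{2R^2r}N\Big)^{3r/2}\le\big(8R^5\sqrt{r/N}\big)^r\le4^{-r}.$$
These probabilities sum to at most $1/3$. We can thus fix probes for which (6.1) holds and any $r\le2d$ of them contain at most $3r/2$ repetitions.

Let $\mathcal D$ be the family of subsets of $\mathbb F_2^t$ with even size and zero sum. It is a group under symmetric difference, and its nonempty members have at least four elements. A sign vector is a character or the negative of one exactly when its product over each member of $\mathcal D$ is 1.

Regard $g$ as a variable in $\{\pm1\}^A$, and write $g^M=\prod_{a\in M}g(a)$. For $v=(v_1,\dots,v_J)\in\mathcal D^J$, let $|v|$ count the nonempty $v_j$. Define a sign $\epsilon(v)$ and a set $\partial v\subseteq A$ by
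$$\prod_j\prod_{\omega\in v_j}g_{\pi_j}(\omega)=\epsilon(v)\,g^{\partial v}.$$
Both $\epsilon$ and $\partial$ are group homomorphisms. Each repetition cancels at most two factors, so
$$|\partial v|\ge4|v|-3|v|=|v|\qquad\text{whenever }|v|\le2d. \tag{6.2}$$

For $|M|\le d$, put $\tilde{\mathbf E}g^M=\epsilon(v)$ if $M=\partial v$ for some $v$ with $|v|\le d$. Put $\tilde{\mathbf E}g^M=0$ otherwise. By (6.2), there is at most one such $v$. We claim that
$$\tilde{\mathbf E}\,g^{M\triangle\partial v}=\epsilon(v)\,\tilde{\mathbf E}\,g^M\qquad\text{if }|v|,\ |M|,\ |M\triangle\partial v|\le d. \tag{6.3}$$
Indeed, if $M=\partial v'$ with $|v'|\le d$, then (6.2) gives $|v+v'|\le d$, and (6.3) holds. By symmetry, the two sides vanish together in the remaining case.

By (6.3), the condition $\tilde{\mathbf E}g^{M\triangle M'}\ne0$ is an equivalence relation on the sets of size at most $k$. On the class of $M_0$, we have $\tilde{\mathbf E}g^{M\triangle M'}=\tilde{\mathbf E}g^{M\triangle M_0}\cdot\tilde{\mathbf E}g^{M'\triangle M_0}$. So the moment matrix is block diagonal with positive semidefinite blocks, and $\tilde{\mathbf E}p^2\ge0$ for $\deg p\le k$.

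The function $\ell_{j\sigma}^2-1$ vanishes when $g_{\pi_j}$ is a character or the negative of one. The indicator of this event is the average of $\epsilon(v)g^{\partial v}$ over those $v$ supported on the index $j$. Since $d=2k+R$, equation (6.3) shows that multiplying a function of degree at most $2k$ by this indicator does not change its value under $\tilde{\mathbf E}$. Hence
$$\tilde{\mathbf E}\big[(\ell_{j\sigma}^2-1)\,p\big]=0\qquad\text{for }\deg p\le2k-2. \tag{6.4}$$

Substitute $g(a)$ for each spin in the group of $a$, the form $\ell_{j\sigma}(g)$ for each spin in the group of $(j,\sigma)$, and 1 for each unused spin. This does not raise degrees. By (6.4), the resulting functional respects the identities $s_i^2=1$. It is therefore a pseudo-expectation of level $k$, and it gives $f$ the value 1. By (6.1), the ratio is $\Omega(R)=\Omega(\log(2n/k))$. □

## 7 Convergence of the bounds

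The last section of [7] asks when a further level of the hierarchy is worth computing. For the function of Theorem 4.1, all the bounds $B_k$ with $2\le k\le n/\log n$ have ratio $\Theta(\log n)$. Over this entire range, they improve by at most a constant factor.

When $k$ is a fixed fraction of $n$, the unspecified constant in Theorem 4.1 can be removed.

**Theorem 7.1** *For every fixed $0<\alpha<1$,*
$$\limsup_{n\to\infty}\gamma(n,\lceil\alpha n\rceil)\ge1/\alpha .$$
*Equality holds if $1/\alpha$ is an integer.*

**Proof.** Let $k\le j\le n$, and let $X\in\mathbf{SL}^{[k]}$ be positive semidefinite. Apply (2.1) to its restrictions to $j$ variables. This shows that $I+(X-I)/\gamma(j,k)$ belongs to $\mathbf{SL}^{[j]}$. This matrix is also positive semidefinite, so
$$\gamma(n,k)\le\gamma(n,j)\,\gamma(j,k).$$

Let $\gamma^*$ be the upper limit in the theorem. Fix $r$, and put $n_0=n$ and $n_{i+1}=\lceil\alpha n_i\rceil$. As $n\to\infty$, we have $n/n_r\to\alpha^{-r}$. By Theorem 4.1, there is an absolute constant $c_0>0$ such that
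$$c_0\,\alpha^{-r}\le\limsup_{n\to\infty}\gamma(n,n_r)\le\limsup_{n\to\infty}\prod_{i<r}\gamma(n_i,n_{i+1})\le(\gamma^*)^r .$$
Letting $r\to\infty$ gives $\gamma^*\ge1/\alpha$.

If $1/\alpha$ is an integer, the probability $p$ in (2.2) tends to $\alpha$. Hence $\gamma^*\le1/\alpha$. □

For example, after imposing the semidefinite constraint and every valid inequality on half of the variables, the ratio can still be arbitrarily close to 2. The estimate (2.2) does not use the semidefinite constraint. So, at the levels $\lceil n/K\rceil$ with $K\ge2$ a fixed integer, the worst ratios of $B_k$ and of the original bound $C_k$ have the same upper limit, namely $K$.
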